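# The Price of Coupling in Endhost-Based Shortest Path Routing: A Topological Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source that learns its shortest path from link measurements can take them from the path it routes on (coupled probing) or from separate probes (decoupled probing). He, Goeckel, Raghavendra and Towsley showed that the regret is logarithmic in time in the first case and constant in the second. We determine how both regrets depend on the network, for every layered network and with arbitrary correlation between links. Let Δ be the gap between the two best paths. The optimal coupled regret is (Λ/Δ) log T, up to one logarithmic factor in the hop count, where Λ is the sum of the minimum cuts of all intervals of layers. A polynomial-time algorithm attains this rate, which can be polynomially smaller than the best previous bound. When decoupled probes are scheduled independently of the measured values, the optimal regret is Ψ/Δ up to logarithmic factors, where Ψ measures how well one random path can hit every subset of every route. Finally, on a network with N links, no decoupled algorithm, however adaptive, saves more than a factor O(√N log T). The square mesh attains this factor up to logarithms in N. There, one probe per slot is nearly as good as monitoring every link.**

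## I. Introduction

Suppose that a source knows the topology of a network but must learn the mean link weights while it routes. In each slot it measures the links of one path. Its *regret* is the accumulated excess mean weight of its routes over the best path. He et al. [1] showed that much depends on whether the measured path must be the routed path. If it must, the regret over $T$ slots is between $\Omega(\log T)$ and $O(N^4\log T)$, where $N$ is the number of links. If it need not, the regret is between a constant and $O(N^4)$, independently of $T$.

This settles the dependence on time. But [1] also asks for the best dependence on the network, and an operator deciding whether to deploy separate probes needs the answer for one particular topology. Which features of a network make it hard to learn? Does decoupling only remove the factor $\log T$, or does it also change the dependence on the network? We answer these questions in the stochastic model of [1], where links may be arbitrarily correlated, as they are under shared interference or congestion.

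### A. Related Work

Coupled routing is a combinatorial semi-bandit problem [2]. For paths of at most $H$ hops and gap $\Delta$, Kveton et al. [3] proved the bound $O(NH\Delta^{-1}\log T)$. They matched it on a network of disjoint paths, in which the links of each path share one random weight. Smaller bounds are known for independent links [4], [5] and for favorable covariances [6]–[8]. The covariance-dependent bounds return to the order $NH/\Delta$ when all covariances are positive constants. The instance-specific lower bounds of [1], [4], [5] concern independent links and are, in general, values of optimization problems. To our knowledge, the optimal regret of a given topology under arbitrary correlation was not known.

Decoupling has been studied for multi-armed bandits, that is, for parallel links [9], [10]. There it removes the factor $\log T$, while the worst-case dependence on the number of arms remains linear. The polynomial saving found here needs paths that cross.

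We borrow several techniques. Sampling a path link by link and weighting the observations by inverse probabilities appears in [11]. Phased elimination with an experimental design is standard [12], [13], and our lower bounds reuse the shared random weight of [3]. Lemma 3.5 is a minimum-norm argument in the style of Fujishige [14]. Keeping one candidate per node pair while doubling path lengths resembles isolation arguments for layered graphs [15]. Random lattice paths with few intersections are studied in [16].

### B. Summary of Results

*Coupled probing/routing:* On every layered network, the optimal coefficient of $\log T$ is $\Lambda/\Delta$ up to a factor $O(\log H)$. The parameter $\Lambda$ is computable by maximum flows. It is at most $NH$ and can be smaller by a factor of order $H$.

*Decoupled probing/routing:* Call probing *oblivious* if it ignores the measured values, as the algorithm OSPR of [1] does. On every layered network, the optimal regret under oblivious probing is $\Psi/\Delta$ up to logarithmic factors in $N$.

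*Price of coupling:* Beyond the factor $\log T$, decoupling saves at most $O(\sqrt N)$, even with adaptive probing. On the mesh it reduces the regret from about $N^{3/2}\Delta^{-1}\log T$ to about $N/\Delta$.

Both algorithms work on all acyclic networks and need no knowledge of $\Delta$. The matching lower bounds are for layered networks. We do not determine the regret of adaptive decoupled probing on every network.

Section II formulates the problem and states the main theorem. Section III analyzes the two modes of probing, Section IV compares them, and Section V concludes.

## II. Problem Formulation

### A. Network Model

Let $G$ be a directed acyclic graph with $n$ nodes and $N\ge2$ links, possibly parallel. Every link lies on a path from the source $s$ to the destination $d$. All such paths are candidates, and we call them *routes*. The longest has $H$ links. We identify a route with its indicator vector. A *flow* is a convex combination of routes.

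The weight vectors $L(t)\in[0,1]^N$ are i.i.d. over time, with an arbitrary joint law called the *instance*. Let $l=\mathbb E L(t)$ and $l(z)=\sum_{e\in z}l_e$. For $0<\Delta\le1$, the class $\mathcal I_\Delta$ consists of the instances with a route $p^*$ such that $l(p)\ge l(p^*)+\Delta$ for every other route $p$.

We call $G$ *layered* if all routes have $H$ links and no node other than $s,d$ lies on all of them. The second condition is only a normalization, since such a node splits the problem in two. The $i$th link of a route belongs to *layer* $i$. By Menger's theorem, a layered network has two routes that share only $s$ and $d$.

### B. Main Problem: The Optimal Regret of a Network

In slot $t$, the source uses its past observations to choose a route $\hat p(t)$ for data and a route $p(t)$ to probe. It then sees $L_e(t)$ for all $e\in p(t)$. Coupling means $p(t)=\hat p(t)$. The regret is
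$$\mathcal R_T=\sum_{t\le T}\big(l(\hat p(t))-l(p^*)\big).$$
An algorithm is *consistent* if $\mathbb E\mathcal R_T=o(T^\alpha)$ for all $\alpha>0$ on every instance with a unique best route. Define
$$\rho_{\rm cou}=\inf\ \sup_{\mathcal I_\Delta}\ \limsup_{T\to\infty}\frac{\mathbb E\mathcal R_T}{\ln T},\qquad \rho_{\rm dec}=\inf\ \sup_{\mathcal I_\Delta}\ \mathbb E\mathcal R_\infty .$$
The first infimum is over consistent coupled algorithms and the second over all decoupled algorithms. Define $\rho_{\rm obl}\ge\rho_{\rm dec}$ like $\rho_{\rm dec}$, but with the possibly random probe sequence drawn before any weight is seen.

**Definition 2.1:** Let $I$ be an interval of layers. A *strand* of $I$ is a path with exactly one link in each layer of $I$. Strands are *disjoint* if they share no link and no inner node. Let $\kappa(I)\ge2$ be the largest number of pairwise disjoint strands of $I$. The *total connectivity* of a layered network is
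$$\Lambda=\sum_{1\le i\le j\le H}\kappa([i,j]).$$

Since $\kappa([i,j])$ is at most the number of links in layer $i$, with equality for $j=i$, we have $N\le\Lambda\le NH$.

**Definition 2.2:** For a distribution $q$ on routes, let $q(S)$ be the probability that a route drawn from $q$ contains a link of $S$. The *hitting number* is
$$\Psi=\min_q\Psi(q),\qquad \Psi(q)=\max_S\frac{|S|^2}{q(S)},$$
where $S$ ranges over the nonempty sets of links contained in a single route.

Taking $S$ to be a longest route shows $\Psi\ge H^2$.

**Theorem 2.3:** For every layered network and every $\Delta\le 1/(40+\ln H)$,
$$\Omega\Big(\frac{\Lambda}{\Delta\ln(eH)}\Big)\le\rho_{\rm cou}\le O\Big(\frac\Lambda\Delta\Big),$$
$$\Omega\Big(\frac{\Psi}{\Delta\log^4N}\Big)\le\rho_{\rm obl}\le O\Big(\frac{\Psi\log^6N}\Delta\Big),\qquad \rho_{\rm dec}\ge\Omega\Big(\frac{\Lambda}{\Delta\sqrt N}\Big).$$

All implied constants in this paper are universal. The five bounds are proved in Theorems 3.3, 3.4, 3.6, 3.8 and 4.1.

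We use two concentration inequalities. First, if $m$ i.i.d. variables lie in $[0,U]$ and have second moment at most $U$, Bernstein's inequality gives
$$\Pr\Big\{|\text{average}-\text{mean}|>\sqrt{2U\beta/m}+U\beta/m\Big\}\le2e^{-\beta}.\tag{1}$$
Second, let $Z$ be the largest such deviation over finitely many functions of $m$ i.i.d. samples, each with values in $[0,B]$ and variance at most $v$. Talagrand's inequality [17] gives, with probability at least $1-e^{-\beta}$,
$$Z=O\big(\mathbb EZ+\sqrt{v\beta/m}+B\beta/m\big).\tag{2}$$
The lower bounds use the chain rule for KL divergence and the Pinsker and Bretagnolle–Huber inequalities [13]. For $|a|\le1/4$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+a)\le3a^2,\qquad \mathrm{kl}(\tfrac12+a,\tfrac12-a)\le16a^2.\tag{3}$$

## III. Learning on a Given Network

Set $\Gamma=\Lambda$ if $G$ is layered, and $\Gamma=N+nH$ otherwise.

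### A. Coupled Probing and Routing

*1) Algorithm and Regret Upper Bound:* Correlation between two links harms an estimate only when they are measured in the same slot. The expected cost of a random route, however, depends only on its link marginals. We may therefore recombine routes at shared nodes for free. The first lemma shows that cuts control the correlation that remains.

Let $x$ be a flow that is positive on all links, and let $x_v$ be the flow through node $v$. The *walk* of $x$ is the random route $R$ that leaves each node $v$ by link $e$ with probability $x_e/x_v$. It contains $e$ with probability $x_e$ and $v$ with probability $x_v$. Put
$$k(e,f)=\frac{\Pr\{e,f\in R\}}{x_ex_f},\qquad a_x(e)=\max_\pi\sum_{f\in\pi}k(e,f),$$
where $\pi$ ranges over paths whose first link is $e$. Expanding the square gives, for every route $z$,
$$\mathbb E\Big(\sum_{e\in z\cap R}\frac1{x_e}\Big)^2\le2\langle a_x,z\rangle.\tag{4}$$

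**Lemma 3.1:** Every positive flow satisfies $\langle a_x,x\rangle\le\Gamma$.

*Proof:* Let $G$ be layered. For $e$ in layer $i$,
$$a_x(e)\le\sum_{j\ge i}\ \max_{f\in\text{layer }j}k(e,f).$$
Since $x_ek(e,e)=1$, the terms with $j=i$ contribute $\kappa([i,i])$ to $\langle a_x,x\rangle$.

For $j>i$, Menger's theorem gives a set $C$ of $\kappa([i,j])$ nodes, located after layer $i$ and before layer $j$, that meets every strand of $[i,j]$. Given $w\in R$, the parts of $R$ before and after $w$ are independent, and $\Pr\{f\in R\mid w\in R\}\le x_f/x_w$. Hence, for every $f$ in layer $j$,
$$x_ek(e,f)\le\sum_{w\in C}\frac{\Pr\{e,w\in R\}}{x_w}.$$
The right side does not depend on $f$, and its sum over the links $e$ of layer $i$ is exactly $|C|$. Summing over $i\le j$ gives $\Lambda$.

In a general acyclic network, if $f$ comes after $e$ and has tail $w$, then $x_ek(e,f)=\Pr\{e\in R\mid w\in R\}$. The links of a path have distinct tails, so
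$$x_ea_x(e)\le1+\sum_w\Pr\{e\in R\mid w\in R\}.$$
Summing over $e$ gives at most $N+nH$. ∎

We next turn this average bound into a uniform one.

**Lemma 3.2:** Let $\mathcal K$ be a polytope of flows that contains a positive flow. There are a random route $R$, a random vector $X\ge0$ supported on $R$, and a fixed vector $b$ such that $\mathbb ER\in\mathcal K$, $\mathbb EX_e=1$ and $X_e\le b_e$ for all $e$, and
$$\langle b,y\rangle\le2N,\qquad \mathbb E\langle X,y\rangle^2\le6\Gamma\qquad\text{for all }y\in\mathcal K.$$

*Proof:* Let $\bar x$ maximize $\sum_e\ln x_e$ over $\mathcal K$. First-order optimality gives $\sum_ey_e/\bar x_e\le N$ on $\mathcal K$. Set $b_e=2/\bar x_e$.

Generate $y^1,\dots,y^J\in\mathcal K$, with $J=16H^2N$, by online projected gradient ascent in the coordinates $y_e/\bar x_e$. The gain in step $j$ is $y\mapsto\langle a_{x^j},y\rangle$, where $x^j=(\bar x+y^j)/2$.

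In these coordinates $\mathcal K$ has diameter at most $2N$. Since $k(e,f)\le1/x_e$, each gradient coordinate is at most $2H$, so the gradient norm is at most $2H\sqrt N$. With the standard step size, the average regret of gradient ascent is at most the product of these two bounds divided by $\sqrt J$ [18]. This equals $N$.

Lemma 3.1 gives $\langle a_{x^j},y^j\rangle\le2\langle a_{x^j},x^j\rangle\le2\Gamma$. So the average $\bar a$ of the vectors $a_{x^j}$ satisfies $\langle\bar a,y\rangle\le2\Gamma+N\le3\Gamma$ on $\mathcal K$.

Draw $j$ uniformly, let $R$ be the walk of $x^j$, and set $X_e=\mathbf 1\{e\in R\}/x^j_e$. Writing $y$ as a mixture of routes, Jensen's inequality and (4) give $\mathbb E\langle X,y\rangle^2\le2\langle\bar a,y\rangle\le 6\Gamma$. The other properties hold by construction. ∎

---
**Algorithm 1** Elimination with Recombined Routes

**Require:** $G$, a horizon $T\ge2$, and a sufficiently large universal constant $c_0$.

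1. Let $\mathcal K_0$ be the set of all flows. For $k=0,1,\dots$, set $\eta_k=H2^{-k}$ and repeat lines 2–4 until time $T$.
2. If the links with $\min_{y\in\mathcal K_k}y_e>1/2$ form a route, use it in all remaining slots.
3. Otherwise, draw $(R,X)$ from Lemma 3.2 for $\mathcal K_k$ and route on $R$, independently in each of
$$m_k=\Big\lceil c_0\Big(\frac{\Gamma\ln T+NH\ln N}{\eta_k^2}+\frac{N\ln(NT)}{\eta_k}\Big)\Big\rceil$$
slots. Let $\hat l_e$ be the average of $X_eL_e(t)$ over these slots.
4. Set $\mathcal K_{k+1}=\{y\in\mathcal K_k:\langle\hat l,y\rangle\le\min_{y'\in\mathcal K_k}\langle\hat l,y'\rangle+2\eta_k\}$.
---

Each $\mathcal K_k$ contains a positive flow, because the minimizer in line 4 can be mixed with a small amount of a positive flow. The vector $a_x$ is computable by dynamic programming, so each phase is prepared by solving polynomially many convex programs of polynomial size.

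**Theorem 3.3:** On every acyclic network and every instance in $\mathcal I_\Delta$, Algorithm 1 satisfies
$$\mathbb E\mathcal R_T=O\Big(\frac{\Gamma\ln T+NH\ln N}{\Delta}+N\ln H\ln T\Big).$$
Consequently $\rho_{\rm cou}=O(\Gamma/\Delta+N\ln H)$.

*Proof:* Condition on the history before phase $k$, and write $m=m_k$. Let $Z=\max_{y\in\mathcal K_k}|\langle\hat l-l,y\rangle|$, which is a maximum over the finitely many vertices.

Inequality (1) applies to $X_eL_e$ with $U=b_e$. By a union bound, there is a random $Y\ge0$ with $\mathbb EY=O(\ln N)$ such that
$$|\hat l_e-l_e|\le\sqrt{2b_eY/m}+b_eY/m\quad\text{for all }e.$$
Since $\sum_ey_e\le H$ and $\langle b,y\rangle\le2N$, Cauchy–Schwarz gives $Z\le\sqrt{4NHY/m}+2NY/m$, which bounds $\mathbb EZ$. Now apply (2) with $v=6\Gamma$, $B=2N$ and $\beta=2\ln T$. For large $c_0$, we get $Z\le\eta_k$ with probability at least $1-T^{-2}$. There are at most $T$ phases, so failures contribute at most $H$ to the expected regret.

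Suppose that no phase before $k$ has failed. By induction, $p^*\in\mathcal K_k$, and every $y\in\mathcal K_k$ has $\langle l,y-p^*\rangle\le8\eta_k$. Thus line 2 can select only $p^*$. It does so once $8\eta_k<\Delta/2$, since every mixture of routes in $\mathcal K_k$ then puts more than half its mass on $p^*$. An earlier phase costs at most $8\eta_km_k$ in expectation, because $\mathbb ER\in\mathcal K_k$.

Sum over the phases with $\eta_k\ge\Delta/16$. There are $O(\ln H+1/\Delta)$ of them, and $\sum_k1/\eta_k=O(1/\Delta)$. Together with $N\le\Gamma$, this gives the first claim. Restarting with horizons $2^{2^i}$, $i=0,1,\dots$, gives a consistent algorithm and the second claim. ∎

*Remark:* On a layered network with $T\ge N$, this bound is never of larger order than $NH\Delta^{-1}\ln T$.

*2) Regret Lower Bound:* We give each of many disjoint strands its own random weight. Each strand must lie on a nearly optimal route, yet no route may inspect many strands cheaply. Both requirements can be met at a length scale beyond which connectivity drops.

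**Theorem 3.4:** For every layered network and $\Delta\le1/40$, there is an instance in $\mathcal I_\Delta$ on which every consistent coupled algorithm has
$$\liminf_{T\to\infty}\frac{\mathbb E\mathcal R_T}{\ln T}\ge\frac{\Lambda}{9600\,\Delta\ln(eH)}.$$

*Proof:* *Choice of scale.* Let $M(r)=\sum_{|I|=r}\kappa(I)$, with $M(r)=0$ for $r>H$. Choose $r$ to maximize $rM(r)$. Then
$$rM(r)\ge\frac{\Lambda}{\ln(eH)},\qquad M(8r)\le\frac{M(r)}8.\tag{5}$$
Fix an offset $1\le o\le\min(8r,H-r+1)$. The *windows* are the intervals of $r$ layers that start at $o,o+8r,o+16r,\dots$ and fit in $[1,H]$. Choose $\kappa(W)$ disjoint strands in each window $W$.

Give each node other than $d$ a preferred outgoing link, and each node other than $s$ a preferred incoming link. At an inner node of a chosen strand, prefer the links of that strand. Extend each chosen strand $\sigma$ to a route $P_\sigma$ by following preferred links in both directions. Call $\sigma$ *crossed* if it shares a link with $P_\tau$ for a strand $\tau$ of another window. If such a $P_\tau$ visits an inner node of $\sigma$, it also shares a link with $\sigma$.

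*Counting crossed strands.* Suppose $W$ is not the first window. Let $W^-$ be the interval of $8r$ layers that ends with $W$. It starts just after the previous window, so on $W^-$ the extension of any earlier strand follows preferred outgoing links. If this extension uses a link of a chosen strand $\sigma$ of $W$, it continues to the last link of $\sigma$.

Two such extensions with different last links in $W$ are disjoint strands of $W^-$, since they would coincide after meeting. So earlier windows cross at most $\kappa(W^-)$ strands of $W$. Symmetrically, if $W$ is not the last window, later windows cross at most $\kappa(W^+)$ of its strands, where $W^+$ is the interval of $8r$ layers that begins with $W$.

Pick one chosen strand $\sigma_0$, and call the uncrossed strands other than $\sigma_0$ *active*. Over all offsets, each interval of length $r$ is a window exactly once. Each interval of length $8r$ occurs at most once as $W^-$ and at most once as $W^+$. Also, $H-r+1\le M(r)/2$ because $\kappa\ge2$. The number of active strands, summed over the offsets, is therefore at least
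$$M(r)-2M(8r)-M(r)/2\ge M(r)/4.$$
Fix an offset with $J\ge M(r)/(32r)$ active strands. By (5), $Jr^2\ge\Lambda/(32\ln(eH))$.

*The instance.* Let $p^*=P_{\sigma_0}$. It contains no link or inner node of an active strand. Number the links $1,\dots,N$. Start with all means equal to $1/2$, and add three charges:

- a toll $\Delta$ on the first link of each active strand, and on each link that enters one of its inner nodes from outside the strand;
- a charge $\Delta$ on each link outside $p^*$ whose tail is on $p^*$;
- a charge $\Delta2^{-e}$ on each link $e$ outside $p^*$.

The route $p^*$ pays nothing and every other route pays at least $\Delta$. The last charge makes all route means distinct. A route that uses links of $k$ active strands pays at least $k$ tolls.

If $\sigma$ is active, $P_\sigma$ pays exactly one toll. Follow $p^*$ to its last common node with $P_\sigma$ before the links of $\sigma$, follow $P_\sigma$ to the first common node after them, and finish along $p^*$. This route contains $\sigma$ and pays less than $3\Delta$.

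On each active strand set $L_e=l_e+\xi_\sigma/4$, where the $\xi_\sigma$ are independent fair signs. All other weights are deterministic. This defines an instance $\nu\in\mathcal I_\Delta$.

*Change of measure.* Fix an active $\sigma$. Obtain $\nu'$ by changing $\Pr\{\xi_\sigma=-1\}$ to $1/2+2\theta/r$, which lowers the mean of $\sigma$ by $\theta$. Choose $\theta\in[4\Delta,5\Delta]$ outside the finitely many values that cause ties. Under $\nu'$ the best route is unique and beats $p^*$ by at least $\Delta$.

Let $n_\sigma$ count the slots up to $T$ that use a link of $\sigma$. Apply the Bretagnolle–Huber inequality to the event that $p^*$ is used in at least half of the slots. With (3), this gives
$$\mathbb E_\nu\mathcal R_T+\mathbb E_{\nu'}\mathcal R_T\ge\frac{T\Delta}4\exp\Big(-\frac{300\Delta^2}{r^2}\,\mathbb E_\nu n_\sigma\Big).$$
Consistency forces $\mathbb E_\nu n_\sigma\ge(1-o(1))\,r^2\ln T/(300\Delta^2)$. The tolls give $\mathcal R_T\ge\Delta\sum_\sigma n_\sigma$ under $\nu$, and the bound on $Jr^2$ completes the proof. ∎

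### B. Decoupled Probing and Routing

*1) Algorithm and Regret Upper Bound:* A separate probe pays no tolls and may cut across many routes. We first show that hitting the subsets of a path suffices to estimate its mean.

Fix $q$ with $\Psi(q)<\infty$, and let $R$ range over its support. For a path $z$, let $U(z)$ be the value of the quadratic program
$$\min_{w\ge0}\ \sum_Rq_RW_R^2,\qquad W_R=\sum_{e\in z\cap R}w(R,e),\qquad\text{subject to }\sum_{R\ni e}q_Rw(R,e)=1\ \ (e\in z).$$
With an optimal $w$, a probe $R\sim q$ yields the unbiased estimate $\sum_{e\in z\cap R}w(R,e)L_e$ of $l(z)$. The *estimate of $z$ from a batch* of probes is the average of these values.

**Lemma 3.5:** We have $U(z)\le\Psi(q)\ln(eH)$, and $W_R\le U(z)$ for all $R$. If $z$ is the concatenation of $z_1,\dots,z_k$, then $\sum_iU(z_i)\le U(z)$.

*Proof:* Let $\lambda_e=\min_{R\ni e}W_R$. If $w(R,e)>0$ then $W_R=\lambda_e$, since otherwise moving weight to a minimizing route would lower the objective. Hence $U(z)=\sum_{e\in z}\lambda_e$, and $W_R\le U(z)$.

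Let $\lambda$ be the $j$th largest of the $\lambda_e$, and let $S=\{e\in z:\lambda_e\ge\lambda\}$. A route that meets $S$ has $W_R\ge\lambda$, so all its weight lies on $S$. Therefore
$$|S|=\sum_{R\text{ meets }S}q_RW_R\ge\lambda\,q(S)\ge\lambda|S|^2/\Psi(q).$$
Thus $\lambda\le\Psi(q)/j$, and summing over $j$ proves the first claim. For the last claim, restrict $w$ to each $z_i$ and use that a sum of squares of nonnegative numbers is at most the square of their sum. ∎

Inequality (1) now applies to the estimate of $z$ with $U=U(z)$. A union bound over all routes could lose a factor of order $H$, which on the mesh is the entire gain. We avoid it by comparing only polynomially many paths on each batch.

---
**Algorithm 2** Routing by Doubling Tournaments

**Require:** $G$ and $q$. Let $h=\lceil\log_2H\rceil+1$.

1. For $m=1,2,4,\dots$, run an epoch of $hm$ slots. Probe independent routes from $q$, forming batches $0,\dots,h-1$ of size $m$. Send data on the output of the previous epoch (initially on any route). Then run lines 2–4.
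2. For each pair $(u,v)$, the level-0 *contenders* are the links from $u$ to $v$. If there are any, let $z_0(u,v)$ be the one with the least estimate from batch 0. At every level, $z_j(u,u)$ is the empty path.
3. For $j=1,\dots,h-1$, the level-$j$ contenders for $(u,v)$ are the concatenations $z_{j-1}(u,w)\,z_{j-1}(w,v)$, over all $w$ for which both parts exist. Let $z_j(u,v)$ be the one with the least estimate from batch $j$.
4. Output $z_{h-1}(s,d)$.
---

**Theorem 3.6:** On every acyclic network and every instance in $\mathcal I_\Delta$, Algorithm 2 satisfies
$$\mathbb E\mathcal R_\infty=O\big(\Psi(q)\log^6(N\Psi(q))/\Delta\big).$$
Moreover $\Psi\le6\Gamma$, so $\rho_{\rm obl}=O(\Psi\log^6N/\Delta)$.

*Proof:* Fix an epoch. Let $Z$ be the least $\beta\ge0$ such that every contender $z$, on the batch of its level, has estimation error at most $\sqrt{2U(z)\beta/m}+U(z)\beta/m$. There are at most $N+hn^3$ contenders, and those of level $j$ are independent of batch $j$. By (1),
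$$\Pr\{Z>\beta\}\le2(N+hn^3)e^{-\beta}.\tag{6}$$

*Propagation of errors.* At level $j$, cut $p^*$ into consecutive *pieces* of $2^j$ links, the last possibly shorter. A piece of positive level consists of one or two pieces of the previous level, its children. For a level-$j$ piece $\pi$ from $u$ to $v$, let $z_\pi=z_j(u,v)$ and $g_\pi=l(z_\pi)-l(\pi)$. Substituting $z_\pi$ into $p^*$ shows that either $g_\pi=0$ or $g_\pi\ge\Delta$.

Let $z'_\pi$ be the concatenation of the winners $z_{\pi'}$ over the children $\pi'$ of $\pi$, with $z'_\pi=\pi$ at level 0. This is a contender for $(u,v)$. If $\varepsilon_\pi$ is the sum of the absolute estimation errors of $z_\pi$ and $z'_\pi$, then
$$g_\pi\le\sum_{\pi'}g_{\pi'}+\varepsilon_\pi.$$
Put $\theta=\Delta/(h+1)$. When $g_\pi>0$, an error of at most $\theta$ is at most $g_\pi/(h+1)$ and can be moved to the left side. So in all cases
$$g_\pi\le(1+1/h)\Big(\sum_{\pi'}g_{\pi'}+\varepsilon_\pi\mathbf 1\{\varepsilon_\pi>\theta\}\Big).$$
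Iterating over the $h$ levels, the output has gap
$$g\le3\sum_\pi\varepsilon_\pi\mathbf 1\{\varepsilon_\pi>\theta\}.\tag{7}$$

*Size of the errors.* Let $\alpha_\pi=(U(z_\pi)+U(z'_\pi))Z/m$, so that $\varepsilon_\pi\le2\sqrt{\alpha_\pi}+\alpha_\pi$. At each level the paths $z_\pi$ concatenate to a route, and so do the paths $z'_\pi$. Lemma 3.5 gives
$$\sum_\pi\alpha_\pi\le AZ/m,\qquad A=2h\Psi(q)\ln(eH).$$
There are at most $hH\le A$ pieces. By (7) and Cauchy–Schwarz,
$$g\le6A\sqrt{Z/m}+3AZ/m.\tag{8}$$
Also, $\varepsilon_\pi>\theta$ implies $\alpha_\pi>\theta^2/9$, and hence $\varepsilon_\pi\le7\alpha_\pi/\theta$. Therefore
$$g\le\frac{21AZ}{m\theta}\,\mathbf 1\{m\theta^2<9AZ\}.\tag{9}$$

*Summation over epochs.* The first epoch costs at most $hH$, and each output is used for $2hm$ slots. By (6), the variables $Z$ of all epochs are stochastically dominated by $\bar Z$, the sum of $\ln(2N+2hn^3)$ and a standard exponential variable.

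By (8), the outputs with $m\le\theta^{-2}$ cost $O(hA\theta^{-1}\log N)$ in total. At most $1+\log_2(1+9A\bar Z)$ powers of two satisfy $1<m\theta^2<9A\bar Z$. So by (9), the remaining outputs cost at most
$$\frac{42hA}\theta\,\mathbb E\Big[\bar Z\big(1+\log_2(1+9A\bar Z)\big)\Big]=O\Big(\frac{hA}\theta\log^2(N\Psi(q))\Big).$$
Substituting $A$ and $\theta$ proves the regret bound.

Finally, apply Lemma 3.2 to the set of all flows, and let $q$ be the law of $R$. If $S$ lies in a route, then $\sum_{e\in S}X_e$ has mean $|S|$ and second moment at most $6\Gamma$. It vanishes unless $R$ meets $S$, so Cauchy–Schwarz gives $q(S)\ge|S|^2/(6\Gamma)$. ∎

*Remark:* Replacing $q$ by the empirical law of $O(N\Psi(q))$ samples at most doubles $\Psi(q)$ with high probability, by a Chernoff bound for each of the at most $2^N$ sets. Given such a $q$, Algorithm 2 runs in polynomial time. Lemma 3.2 supplies a distribution with $\Psi(q)=O(\Gamma)$ efficiently. We do not claim an efficient method for finding the best $q$.

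*2) Regret Lower Bound:* Let $G$ be layered and $\Delta\le1/40$, and fix a route $Q$. A *detour* is a path with both ends on $Q$ and with no link or inner node on $Q$.

For a given algorithm, let $\mu_t(S)$ be an upper bound, valid on all instances, on the expected number of the first $t$ slots in which a link of $S$ is observed, with $\mu_0(S)=0$. Let $\tau(S)$ be the least $t$, possibly infinite, with $\mu_t(S)>|S|^2/(32\Delta^2)$.

**Lemma 3.7:** Let $z_1,\dots,z_k$ be detours on disjoint sets of layers, and let $\emptyset\ne S_i\subseteq z_i$. Then
$$\sup_{\mathcal I_\Delta}\mathbb E\mathcal R_\infty\ge\frac\Delta4\sum_i\tau(S_i).$$
In particular, the worst-case regret is at least $H^2/(128\Delta)$, even if all links are observed in every slot.

*Proof:* For $\omega\in\{\pm1\}^k$, let all links of $S_i$ share one Bernoulli weight with mean $1/2+\omega_i\Delta/|S_i|$, independently over $i$. The other links of $Q$ and of the detours have weight $1/2$. All remaining links have weight $1/2+\Delta$.

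The best route follows $Q$ and takes $z_i$ exactly when $\omega_i=-1$. The instance lies in $\mathcal I_\Delta$. A route that contains a fraction $f_i$ of each $S_i$ has gap at least
$$\Delta\sum_{i:\,\omega_i=1}f_i+\Delta\sum_{i:\,\omega_i=-1}(1-f_i).$$
Before any slot $t\le\tau(S_i)$, flipping $\omega_i$ changes the law of the history by KL divergence at most $1/2$, by (3). The total variation distance is then at most $1/2$. So for uniform $\omega$, the $i$th term has mean at least $\Delta/4$ in that slot. Summing proves the first claim.

For the second, choose $Q$ and $S_1=z_1$ to be two routes that share only $s$ and $d$, and take $\mu_t=t$. ∎

**Theorem 3.8:** For every layered network and $\Delta\le1/40$, we have $\rho_{\rm obl}=\Omega(\Psi/(\Delta\log^4N))$.

*Proof:* Suppose an oblivious algorithm has worst-case regret $B/\Delta$. We construct a distribution $q'$ with $\Psi(q')=O(B\log^4N)$. Lemma 3.7 gives $B\ge H^2/128$. We may assume $B\le N^2$, since $\Psi\le6N^2$.

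*Hitting single detours.* Let $\mu_t$ be the exact expected counts, which do not depend on the instance. For sets as in Lemma 3.7,
$$\sum_i\tau(S_i)\le4B/\Delta^2,\qquad \tau(S_i)\ge1/(32\Delta^2).$$
Choose $t$ uniformly among the $O(\log N)$ powers of two in $[1/(32\Delta^2),\,8B/\Delta^2]$. Let $q$ be the law of the probe in a uniformly random slot among the first $t$. One of these powers lies in $[\tau(S_i),2\tau(S_i))$, so
$$q(S_i)=\Omega\Big(\frac{|S_i|^2}{\Delta^2\tau(S_i)\log N}\Big).$$
By Cauchy–Schwarz,
$$\sum_iq(S_i)=\Omega\Big(\frac{(\sum_i|S_i|)^2}{B\log N}\Big).\tag{10}$$
This does not yet bound the probability of hitting the union, because the same probes may hit all the $S_i$. We fix this by splicing independent probes together.

*Splicing.* Let $r\le H$ be a power of two. Call a link *close* if it lies on a detour with fewer than $2r$ links. Cut the layers into consecutive windows of length $2r$, the last possibly shorter, and choose uniformly one of the three residue classes of windows modulo 3.

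For each window $W$ in that class, draw an independent route $R_W\sim q$. If it has close links in $W$, let $e$ and $f$ be the first and the last. Form the path that leaves $Q$ along a short detour through $e$, follows $R_W$ from $e$ to $f$, and returns to $Q$ along a short detour through $f$. This path stays within $W$ and its two neighbors, and it contains every close link of $R_W$ in $W$. These paths occupy disjoint layers, so they can be joined along $Q$ into one route. Let $q_r$ be its law.

Suppose the detours $z_i$ all have lengths in $[r,2r)$, and let $S'=\bigcup_iS_i$. A window meets at most three of them, so
$$\sum_Wq(S'\cap W)\ge\tfrac13\sum_iq(S_i).$$
Some residue class carries a third of the left side. By independence of the $R_W$,
$$q_r(S')\ge\tfrac13\Big(1-\exp\big(-\tfrac19\textstyle\sum_iq(S_i)\big)\Big).\tag{11}$$

*Conclusion.* Let $q'$ be the uniform mixture of the $q_r$ and the point mass on $Q$. Let $S$ be a nonempty subset of a route $P$. If $S$ meets $Q$, then $q'(S)=\Omega(1/\log N)$. Otherwise $S$ lies in the detours of $P$, and for some $r$ those with lengths in $[r,2r)$ contain $\Omega(|S|/\log N)$ of its links. By (10) and (11), in both cases
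$$q'(S)=\Omega\Big(\frac1{\log N}\min\Big\{1,\frac{|S|^2}{B\log^3N}\Big\}\Big).$$
Since $|S|^2\le H^2\le128B$, this gives $\Psi(q')=O(B\log^4N)$. ∎

## IV. The Price of Coupling

The ratio $\rho_{\rm cou}/\rho_{\rm dec}$ measures what decoupling saves beyond the factor $\ln T$. We now find its largest order, allowing adaptive probing.

### A. A Limit for All Algorithms

**Theorem 4.1:** For every layered network and $\Delta\le1/40$,
$$\rho_{\rm dec}\ge\frac{\Lambda}{256\,\Delta\sqrt N}.$$

*Proof:* Let $B=\max\{H^2,\ \max_I|I|\kappa(I)\}$. We first show $\rho_{\rm dec}\ge B/(128\Delta)$. Lemma 3.7 covers the term $H^2$.

Fix an interval of length $r$ with $K=\kappa(I)\ge2$ disjoint strands. Extend them to routes $P_\sigma$ by preferred links, as in Theorem 3.4. Their union contains no other route. In a reference instance, the links of the strands are independent fair Bernoulli variables, the other links of the union have weight $1/2$, and the rest have weight $1/2+\Delta$.

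The instance $\nu_\sigma$ lowers the mean of each link of $\sigma$ by $\Delta/r$. It lies in $\mathcal I_\Delta$ and has best route $P_\sigma$. A probe sees at most $r$ links of the strands. By (3), the KL divergence from the reference history to the history under $\nu_\sigma$ before slot $t$, averaged over $\sigma$, is at most $3\Delta^2(t-1)/(rK)$.

Suppose $t-1\le rK/(24\Delta^2)$. By the Pinsker and Jensen inequalities, the probability of choosing $P_\sigma$ under $\nu_\sigma$ is on average at most $1/K+1/4\le3/4$. Summing over these slots shows that some $\nu_\sigma$ has regret at least $rK/(96\Delta)$.

It remains to compare $B$ with $\Lambda$. The quantity $M(r)=\sum_{|I|=r}\kappa(I)$ satisfies both $M(r)\le N$ and $M(r)\le HB/r$. Hence
$$\Lambda=\sum_{r\le H}M(r)\le\sum_{r\le H}\sqrt{NHB/r}\le2H\sqrt{NB}\le2\sqrt N\,B.\qquad∎$$

### B. The Mesh Attains the Limit

The *mesh* has node set $\{0,\dots,m\}^2$, links that increase one coordinate by one, $s=(0,0)$ and $d=(m,m)$. Thus $N=2m(m+1)$ and $H=2m$.

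**Theorem 4.2:** The mesh has $\Lambda=\Theta(m^3)$ and $\Psi=O(m^2\log m)$ for $m\ge 2$.

*Proof:* For $0\le k\le m/4-1$, take the path through the nodes $(\lceil i/2\rceil+k,\ \lfloor i/2\rfloor-k)$ with $m/2\le i\le3m/2$. These paths are node-disjoint, so $\Omega(m^2)$ intervals have $\kappa\ge\lfloor m/4\rfloor$. Together with $N\le\Lambda\le NH$, this proves the first claim.

For the second, we probe along a random straight line. Draw $a$ uniformly from $[0,1]$ and $u$ uniformly from $[-2m,m+1]$, independently. Consider the lattice path through
$$\big(\lfloor ai+u\rfloor,\ i-\lfloor ai+u\rfloor\big),\qquad i=0,\dots,2m.$$
Both coordinates are nondecreasing, so its part inside the mesh is a path, possibly empty. Extend that part to a route, and let $q$ be the law of this route.

Given $a$, the lattice path visits a given mesh node when $u$ lies in a certain unit interval inside $[-2m,m+1]$. It then leaves horizontally on a subinterval of length $a$, and vertically otherwise. So it contains each link with probability $\gamma=1/(2(3m+1))$. Containing two given links that are $\delta$ layers apart confines $a$ to an interval of length $2/\delta$, and so has probability at most $4\gamma/\delta$.

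Let $S$ lie in a route, and let $Y$ count its links on the lattice path. Since $S$ has at most one link per layer,
$$\mathbb EY=\gamma|S|,\qquad \mathbb EY^2\le\gamma|S|\big(1+8\ln(2em)\big).$$
Thus $q(S)\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(|S|/(m\log m))$. As $|S|\le2m$, the claim follows. ∎

**Corollary 4.3:** Let $\Delta\le1/(40+\ln H)$. Every layered network has $\rho_{\rm cou}/\rho_{\rm dec}=O(\sqrt N)$. On the mesh,
$$\rho_{\rm cou}=\Omega\Big(\frac{N^{3/2}}{\Delta\log N}\Big),\qquad \rho_{\rm dec}=O\Big(\frac{N\log^7N}\Delta\Big),$$
while even a source that observes every link in every slot has worst-case regret $\Omega(N/\Delta)$.

*Proof:* Combine Theorems 2.3 and 4.2 with Lemma 3.7. ∎

*Remark:* The random lines are explicit, so the decoupled bound on the mesh is attained in polynomial time.

Table I compares three topologies. The *trellis* has $K$ nodes at each inner depth and all links between consecutive depths, with $H\ge4$. Every interval of at least two layers has $\kappa=K$. A uniformly random route contains links from different layers of equal parity independently, each with probability at least $K^{-2}$. This gives $q(S)=\Omega(\min\{1,|S|/K^2\})$ and the stated bound on $\Psi$.

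**TABLE I. Dependence on topology, up to constant factors**

| Network | $NH$ (bound of [3]) | $\Lambda$ (coupled) | $\Psi$ (decoupled) |
|---|---|---|---|
| $K$ disjoint routes | $KH^2$ | $KH^2$ | $KH^2$ |
| Trellis of width $K$ | $K^2H^2$ | $K^2H+KH^2$ | at most $K^2H+H^2$ |
| Mesh of side $m$ | $m^3$ | $m^3$ | between $m^2$ and $m^2\log m$ |

## V. Conclusion

Coupled and decoupled learning depend on different features of a network. A coupled source may have to pay separately for each disjoint strand that it inspects, and its regret is governed by the cuts summed in $\Lambda$. A separate probe can cross many strands at no routing cost, and the regret under oblivious probing is governed by the hitting number $\Psi$. The advantage of decoupling found in [1] therefore includes a factor that depends on the topology, whose largest value is $\sqrt N$ up to logarithms. It remains open whether adaptive probing can beat $\Psi$ by a polynomial factor on some network, and what replaces $\Lambda$ when routes have unequal lengths.
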